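\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rn}{\widehat{R}_n}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Fibonacci Recursive Ensembles by Factorization:\\
Short Proofs, Counterexamples, and a Corrected Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper re-examines the main theorem of \citet{Fokoue2026} on the ensemble recursion $F_{t+1}=\beta F_t+\gamma F_{t-1}+\eta_th_t$. The theorem has five conclusions: boundedness, convergence, regularized risk minimization, generalization, and golden-ratio stability. It cannot be proved at full strength, because the last three are false. We refute them on a one-dimensional problem with a smooth convex loss.

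The first two conclusions have a proof of a few lines, obtained by factoring the recursion into two first-order recursions. This proof uses weaker hypotheses than the original and shows that the limit is always zero.

The same factorization proves a corrected theorem. If $\beta+\gamma=1$ and $|\gamma|<1$, the steps vanish but are not summable, and the weak learners descend the regularized risk, then the ensemble converges to the Tikhonov minimizer for every differentiable convex Lipschitz loss. With suitable regularization, this limit has excess risk of order $n^{-1/2}$. None of the three changes of hypothesis can be undone on its own.
\end{abstract}

\tableofcontents

\section{Introduction and Relation to the Fibonacci Trilogy}

Boosting builds a predictor by adding one base learner at a time to the current ensemble \citep{Friedman2001}. In the last paper of a trilogy on Fibonacci ensembles, \citet{Fokoue2026} gives this process a second step of memory:
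\[
F_{t+1}=\beta F_t+\gamma F_{t-1}+\eta_th_t .
\]
Theorem~4.1 of that paper, which we call the \emph{original statement}, asserts that a stable recursion with summable steps converges to a regularized empirical risk minimizer and generalizes. It also asserts that quickly decaying steps stabilize the Fibonacci case $\beta=\gamma=1$.

We do not prove the original statement in full, since it is false. We give a simpler proof of its true parts, disprove the other parts, and prove replacements for them under different hypotheses.

\subsection{Position of the Present Paper within the Literature}

We know of no other proof or correction of the original statement. Our tools are established ones, and they come from three sources.

\begin{itemize}
\item \textbf{Linear recursions.} Factoring the characteristic polynomial is the classical route to Binet's formula. That a stable system with vanishing input has vanishing state is standard in control theory; see \citet{JiangWang2001} for the nonlinear theory.

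\item \textbf{Momentum and boosting.} For $\beta+\gamma=1$ the recursion has the heavy-ball form of \citet{Polyak1964}. The auxiliary sequence with which we remove the momentum is the one in the proof of Theorem~1 of \citet{Ghadimi2014}, who treat exact gradients, constant steps, and objectives with Lipschitz gradient. Without momentum, descent with small non-summable steps is analyzed by \citet{ZhangYu2005} and \citet{Temlyakov2012}. Boosting run to convergence on a penalized risk is studied by \citet{BiauCadre2017}.

\item \textbf{Regularized estimation.} Up to constants, our generalization bound is due to \citet{Sridharan2008}. We include a short proof, which localizes the estimator by the convexity argument of \citet{vandeGeer2007}.
\end{itemize}

\subsection{From One Second-Order Flow to Two First-Order Flows}

The original proof of boundedness and convergence passes to a product space, bounds powers of the companion matrix, and verifies a three-term Cauchy estimate. We replace these steps by one fact about the recursion $x_{t+1}=ax_t+v_t$, used once for each characteristic root. With vanishing input, a root inside the unit circle erases what has been learned, and a root outside amplifies it exponentially. A root equal to $1$ accumulates the base learners, as ordinary boosting does.

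\subsection{Contributions of the Present Paper}

\begin{enumerate}
\item We prove conclusions (i) and (ii) of the original statement under weaker hypotheses, and identify the limit as zero (Theorem~\ref{thm:zero}).
\item We determine the asymptotics of the Fibonacci case and refute conclusions (iii)--(v) (Propositions~\ref{prop:fib} and~\ref{prop:counter}).
\item We prove counterparts of all five conclusions under corrected hypotheses (Theorem~\ref{thm:corrected}, Corollary~\ref{cor:golden}, and Theorem~\ref{thm:gen}). The proofs need no second derivative and no Lipschitz condition on the gradient.
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:setup} fixes notation and records the factorization. Section~\ref{sec:original} settles the original statement. Sections~\ref{sec:corrected} and~\ref{sec:gen} contain the corrected theory, and Section~\ref{sec:coda} concludes. Complete proofs are in Appendix~\ref{app:proofs}, with two elementary lemmas in Appendix~\ref{app:lemmas}. No result of \citet{Fokoue2026} is used.

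\section{Recursive Ensemble Flows and Their Factorization}
\label{sec:setup}

This section describes the learning problem, the statement under study, and the identity on which the convergence proofs rest.

\subsection{Problem Setup and Notation}

Throughout, $\cH$ is a separable real reproducing kernel Hilbert space on $\mathcal X$, with norm $\|\cdot\|$ and kernel satisfying $K(x,x)\le\kappa^2$. Thus $|f(x)|\le\kappa\|f\|$. The loss $\ell(z,y)\ge0$ is convex and $L$-Lipschitz in $z$, and $L,\kappa>0$. For an i.i.d.\ sample $(x_i,y_i)_{i=1}^n$ from $P$ and for $\lambda>0$, put
\[
R(f)=\E\,\ell(f(X),Y),\qquad
\Rn(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad
\cJ(f)=\Rn(f)+\lambda\|f\|^2 .
\]
The functional $\cJ$ has a unique minimizer $f_\lambda$ (Lemma~\ref{lem:growth}). We write $f^\ast_{\cH}$ for a minimizer of $R$ on $\cH$ when one exists, and $\varphi=(1+\sqrt5)/2$. The Rademacher complexity of a class $\cF$ is $\Rad(\cF)=\E\sup_{f\in\cF}\frac1n\sum_i\sigma_if(x_i)$, with independent uniform signs $\sigma_i$.

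Given real $\beta,\gamma$, steps $\eta_t\ge0$, and base learners $h_t\in\cH$, the ensemble is
\begin{equation}\label{eq:rec}
F_{-1}=F_0=0,\qquad F_{t+1}=\beta F_t+\gamma F_{t-1}+\eta_th_t\quad(t\ge0).
\end{equation}
In particular $F_1=\eta_0h_0$. All convergence arguments are pathwise, so almost sure hypotheses give almost sure conclusions.

\subsection{The Original Statement}

The hypotheses of \citet[Theorem~4.1]{Fokoue2026} are:
\begin{enumerate}
\item[(A1)] $A=\left(\begin{smallmatrix}\beta&\gamma\\1&0\end{smallmatrix}\right)$ has spectral radius $\rho(A)<1$;
\item[(A2)] $\sum_t\eta_t<\infty$ and $\sum_t\eta_t^2<\infty$;
\item[(A3)] $\|h_t\|\le B$ for all $t$;
\item[(A4)] $\langle\nabla\Rn(F_t),h_t\rangle\le-c\|\nabla\Rn(F_t)\|$ for all $t$, with a fixed $c>0$.
\end{enumerate}
The asserted conclusions are:
\begin{enumerate}
\item[(i)] $(F_t)$ is bounded;
\item[(ii)] $F_t$ converges in norm to some $F^\star$;
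\item[(iii)] $F^\star=f_\lambda$;
\item[(iv)] $R(F^\star)-R(f^\ast_{\cH})\le C\,\Rad(\cF_T)+O\big(\sqrt{\log(1/\delta)/n}\big)$ with probability at least $1-\delta$;
\item[(v)] for $\beta=\gamma=1$, the condition $\rho(A)<1$ amounts to a golden-ratio constraint on the steps, and sufficiently fast decay of the steps ensures stability.
\end{enumerate}
As in Appendix~A.2 of that paper, $\cF_T$ is the set of values of $F_T$ as the base learners range over the ball of radius $B$. Its Corollary~4.3 makes (v) precise: if $\beta=\gamma=1$ and $\eta_t\le C\varphi^{-t}$, then the conclusions of the theorem, boundedness included, are said to hold.

\subsection{Factored Representation}

Let $a,b$ be the roots of $z^2-\beta z-\gamma$, in either order. These are the eigenvalues of $A$. Since $a+b=\beta$ and $ab=-\gamma$, recursion~\eqref{eq:rec} reads
\begin{equation}\label{eq:factor}
F_{t+1}-bF_t=a\,(F_t-bF_{t-1})+\eta_th_t .
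\end{equation}
If the roots are not real, we read this identity in the complexification of $\cH$.

\section{Convergence Theory under the Original Hypotheses}
\label{sec:original}

We begin with what is true. Since (A2) and (A3) imply $\eta_th_t\to0$, the next theorem contains conclusions (i) and (ii) at full strength.

\begin{theorem}[Stable ensembles converge to zero]
\label{thm:zero}
Suppose that $\rho(A)<1$ and $\eta_th_t\to0$.
\begin{enumerate}
\item[(a)] \textup{(\textbf{Boundedness and convergence})} $F_t\to F^\star=0$ in norm. In particular $(F_t)$ is bounded.
\item[(b)] \textup{(\textbf{Risk minimization})} $F^\star=f_\lambda$ if and only if the zero function minimizes $\Rn$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In~\eqref{eq:factor}, $|a|<1$ gives $F_{t+1}-bF_t\to0$, and then $|b|<1$ gives $F_t\to0$. Part (b) follows from convexity. See Appendix~\ref{app:zero}.
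\end{proof}

\subsection{Golden-Ratio Growth}

\begin{proposition}[Asymptotics of the Fibonacci case]
\label{prop:fib}
If $\beta=\gamma=1$ and $\eta_th_t\to0$, then
\[
F_t=\frac{\varphi^t}{\sqrt5}\,S+o(1),\qquad S=\sum_{k\ge0}\varphi^{-k}\eta_kh_k .
\]
Hence $F_t\to0$ if $S=0$, and $\|F_t\|\to\infty$ otherwise.
\end{proposition}

\subsection{Counterexamples to Conclusions (iii)--(v)}

Let $\mathcal X$ be a single point and $K=1$, so that $\cH=\mathbb R$. Let $Y=1$ almost surely, and take the smooth, convex, $1$-Lipschitz loss $\ell(z,y)=\sqrt{1+(z-y)^2}-1$. For every $n$, almost surely,
\begin{equation}\label{eq:example}
R(z)=\Rn(z)=\sqrt{1+(z-1)^2}-1,\qquad f^\ast_{\cH}=1,\qquad 0<f_\lambda<1 .
\end{equation}
The last inequalities hold because $\cJ'(0)=-1/\sqrt2<0<2\lambda=\cJ'(1)$.

\begin{proposition}[Failure of the original statement]
\label{prop:counter}
In problem~\eqref{eq:example}, let $h_t=\sign(1-F_t)$, the sign of the residual. Then \textup{(A3)} and \textup{(A4)} hold with $B=c=1$.
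\begin{enumerate}
\item[(a)] For $\beta=\gamma=1/4$ and $\eta_t=\varphi^{-t}$, hypotheses \textup{(A1)} and \textup{(A2)} also hold. However, $F^\star\ne f_\lambda$ for every $\lambda>0$, and for all $n$ and $T$,
\[
R(F^\star)-R(f^\ast_{\cH})=\sqrt2-1,\qquad \Rad(\cF_T)\le\frac2{\sqrt n}.
\]
So \textup{(iii)} fails. For fixed $\delta$ and any constants independent of $n$, the inequality in \textup{(iv)} fails almost surely once $n$ is large.
\item[(b)] For $\beta=\gamma=1$ and any steps with $\eta_0>0$ and $0\le\eta_t\le\eta_0\varphi^{-t}$, we have $\rho(A)=\varphi>1$ and $F_t\to+\infty$. So \textup{(v)} fails.
\end{enumerate}
\end{proposition}

\begin{remark}[The gaps in the original argument]
For (iii), Lemma~B.2 of \citet{Fokoue2026} replaces $F_{t+1}-F_t$ by $\eta_th_t$, which omits $(\beta-1)F_t+\gamma F_{t-1}$. The proof then infers $\liminf\|\nabla\cJ(F_t)\|=0$ from $\sum\eta_t\|\nabla\cJ(F_t)\|^2<\infty$, a step that requires $\sum\eta_t=\infty$. For (iv), a uniform deviation bound on $\cF_T$ is used as a bound on excess risk. For (v), boundedness of $\varphi^{-t}F_t$ is taken as stability of $F_t$.
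\end{remark}

\section{Convergence Theory under Corrected Hypotheses}
\label{sec:corrected}

The recursion itself shows what must change. If $\eta_th_t\to0$ and $F_t\to F^\star$, then passing to the limit in~\eqref{eq:rec} gives
\begin{equation}\label{eq:limit}
(1-\beta-\gamma)F^\star=0 .
\end{equation}
A nonzero limit therefore requires $\beta+\gamma=1$. In the next theorem we also make explicit the differentiability of the loss, which the original statement leaves implicit in its use of gradients.

\begin{theorem}[Convergence to the Tikhonov minimizer]
\label{thm:corrected}
Let $\ell$ be convex, $L$-Lipschitz, and differentiable in its first argument. Fix $\lambda>0$. Assume \textup{(A3)} together with:
\begin{enumerate}
\item[(B1)] $\beta+\gamma=1$ and $|\gamma|<1$;
\item[(B2)] $\eta_t\to0$ and $\sum_t\eta_t=\infty$;
\item[(B4)] $\langle\nabla\cJ(F_t),h_t\rangle\le-c\|\nabla\cJ(F_t)\|$ for all $t$, with a fixed $c>0$.
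\end{enumerate}
Then $F_t\to f_\lambda$ in norm. Thus conclusions \textup{(i)}, \textup{(ii)}, and \textup{(iii)} hold.
\end{theorem}

\begin{proof}[Proof sketch]
The roots are $1$ and $-\gamma$. One ordering in~\eqref{eq:factor} shows that $G_t=(F_t+\gamma F_{t-1})/(1+\gamma)$ performs first-order boosting. The other shows that $F_t-G_t\to0$. By the mean value theorem, $\cJ(G_t)$ eventually decreases by a fixed multiple of $\eta_t$ for as long as it stays a fixed amount above its minimum. See Appendix~\ref{app:corrected}.
\end{proof}

Hypotheses (A3) and (B4) can always be met with $B=c=1$: take $h_t=-\nabla\cJ(F_t)/\|\nabla\cJ(F_t)\|$, or $h_t=0$ if the gradient vanishes.

\subsection{The Golden-Ratio Threshold}

The golden ratio does give a threshold, provided that it damps the memory terms. Discounting each step of memory by a factor $\theta$ leads to the coefficients $(\beta,\gamma)=(\theta,\theta^2)$.

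\begin{corollary}[Damped Fibonacci ensembles]
\label{cor:golden}
In the setting of Theorem~\ref{thm:corrected}, replace \textup{(B1)} by $(\beta,\gamma)=(\theta,\theta^2)$ with $\theta>0$. If $\theta<1/\varphi$, then $F_t\to0$. If $\theta=1/\varphi$, then $F_t\to f_\lambda$. If $\theta>1/\varphi$, then $F_t$ has no nonzero limit in $\cH$.
\end{corollary}

\subsection{Necessity of the Corrections}

\begin{proposition}[No change can be undone alone]
\label{prop:needed}
Theorem~\ref{thm:corrected} becomes false if any one of \textup{(B1)}, \textup{(B2)}, \textup{(B4)} is replaced by its counterpart \textup{(A1)}, \textup{(A2)}, \textup{(A4)}.
\end{proposition}

\section{Generalization Bounds for the Corrected Ensemble}
\label{sec:gen}

It remains to replace conclusion (iv). For fixed $\lambda$ a bias term is unavoidable: in~\eqref{eq:example}, the excess risk of $f_\lambda$ is positive and independent of $n$.

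\begin{theorem}[Generalization of the limit; cf.\ \citealp{Sridharan2008}]
\label{thm:gen}
Assume $R(0)<\infty$. Fix $\lambda>0$ and $\delta\in(0,1)$, and put
\[
\varepsilon_n=\frac{L\kappa}{\sqrt n}\Big(2+\sqrt{2\log(1/\delta)}\Big).
\]
With probability at least $1-\delta$, the limit $F^\star=f_\lambda$ of Theorem~\ref{thm:corrected} satisfies
\[
R(F^\star)\le\min_{f\in\cH}\big\{R(f)+\lambda\|f\|^2\big\}+\frac{2\varepsilon_n^2}{\lambda}.
\]
In particular, if $f^\ast_{\cH}$ exists and $\lambda=\varepsilon_n$, then $R(F^\star)-R(f^\ast_{\cH})\le(\|f^\ast_{\cH}\|^2+2)\,\varepsilon_n$ on the same event.
\end{theorem}

\begin{proof}[Proof sketch]
We bound the empirical process on one ball around the population Tikhonov minimizer. Convexity then confines $f_\lambda$ to that ball. See Appendix~\ref{app:gen}.
\end{proof}

For $\delta\le1/2$ the last bound is $O\big(\sqrt{\log(1/\delta)/n}\big)$, with a constant depending only on $L$, $\kappa$, and $\|f^\ast_{\cH}\|$. It therefore gives an inequality of the form asserted in (iv).

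\section{Coda: Memory and the Unit Root}
\label{sec:coda}

When the steps vanish, a recursive ensemble can converge to a nonzero predictor only if $1$ is a characteristic root. Hypothesis (A1) excludes this root, which makes convergence easy to prove and also makes the limit independent of the data. The undamped Fibonacci recursion lacks it as well. Among the damped Fibonacci recursions, exactly one has it:
\[
F_{t+1}=\varphi^{-1}F_t+\varphi^{-2}F_{t-1}+\eta_th_t .
\]

\appendix

\section{Complete Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:zero}}
\label{app:zero}

\begin{proof}
\textbf{Part (a): Boundedness and convergence.}
Since $|a|<1$, Lemma~\ref{lem:first}(a) applied to~\eqref{eq:factor} gives $v_t:=F_{t+1}-bF_t\to0$. Since $|b|<1$, the same lemma applied to $F_{t+1}=bF_t+v_t$ gives $F_t\to0$.

\textbf{Part (b): Risk minimization.}
If $0$ minimizes $\Rn$, it minimizes both terms of $\cJ$. Conversely, if $0$ minimizes $\cJ$, then for $f\in\cH$ and $0<s\le1$ convexity gives
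\[
0\le\frac{\cJ(sf)-\cJ(0)}{s}\le\Rn(f)-\Rn(0)+\lambda s\|f\|^2 .
\]
Letting $s\to0$ yields $\Rn(0)\le\Rn(f)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fib}}

\begin{proof}
The roots are $\varphi$ and $-1/\varphi$. Apply Lemma~\ref{lem:first} to~\eqref{eq:factor}, first with $a=\varphi$ and then with $a=-1/\varphi$:
\[
F_{t+1}+\varphi^{-1}F_t=\varphi^tS+o(1),\qquad F_{t+1}-\varphi F_t=o(1).
\]
Subtract, and use $\varphi+\varphi^{-1}=\sqrt5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
The derivative $\Rn'(z)$ has the sign of $z-1$. Hence $\Rn'(F_t)h_t=-|\Rn'(F_t)|$, and $|h_t|\le1$. This gives (A3) and (A4).

\textbf{Part (a).}
The roots $(1\pm\sqrt{17})/8$ lie in $(-1,1)$ and the steps are geometric, so (A1) and (A2) hold. Theorem~\ref{thm:zero} gives $F^\star=0$. By~\eqref{eq:example}, this differs from $f_\lambda$ and has excess risk $\sqrt2-1$. For arbitrary base learners in $[-1,1]$,
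\[
|F_{t+1}|\le\tfrac14|F_t|+\tfrac14|F_{t-1}|+1,
\]
so $\cF_T\subseteq[-2,2]$ by induction. Therefore $\Rad(\cF_T)\le2\,\E\big|\frac1n\sum_i\sigma_i\big|\le2/\sqrt n$.

\textbf{Part (b).}
The matrix $A$ does not involve the steps, and its spectral radius is $\varphi$. Since $h_0=1$ and $\varphi^2-1=\varphi$,
\[
S\ge\eta_0\Big(1-\sum_{k\ge1}\varphi^{-2k}\Big)=\eta_0\big(1-\varphi^{-1}\big)>0 .
\]
Proposition~\ref{prop:fib} gives $F_t\to+\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:corrected}}
\label{app:corrected}

\begin{proof}
\textbf{Step 1: Removing the memory.}
Put
\[
G_t=\frac{F_t+\gamma F_{t-1}}{1+\gamma},\qquad \tau_t=\frac{\eta_t}{1+\gamma}\ge0 .
\]
With $(a,b)=(1,-\gamma)$, identity~\eqref{eq:factor} says that $G_{t+1}=G_t+\tau_th_t$. With $(a,b)=(-\gamma,1)$, it gives $F_t-F_{t-1}\to0$ by Lemma~\ref{lem:first}(a). Since $F_t-G_t=\frac{\gamma}{1+\gamma}(F_t-F_{t-1})$ and $\tau_th_t\to0$, we obtain
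\begin{equation}\label{eq:close}
G_t-F_t\to0,\qquad G_{t+1}-F_t\to0 .
\end{equation}

\textbf{Step 2: Uniform continuity of the gradient.}
Each $\partial_z\ell(\cdot,y_i)$ is the derivative of a differentiable convex function on $\mathbb R$, so it is continuous and monotone. It is bounded by $L$, so it has finite limits at $\pm\infty$ and is uniformly continuous. Since $|f(x_i)-g(x_i)|\le\kappa\|f-g\|$, the map
\[
\nabla\cJ(f)=\frac1n\sum_{i=1}^n\partial_z\ell(f(x_i),y_i)\,K(x_i,\cdot)+2\lambda f
\]
is uniformly continuous on $\cH$.

\textbf{Step 3: Descent.}
Let $E_t=\cJ(G_t)-\cJ(f_\lambda)$. Lemma~\ref{lem:growth} gives $\lambda\|G_t-f_\lambda\|^2\le E_t$, and convexity gives $E_t\le\|\nabla\cJ(G_t)\|\,\|G_t-f_\lambda\|$. Hence $\|\nabla\cJ(G_t)\|\ge\sqrt{\lambda E_t}$. By the mean value theorem, (A3), and (B4), there is $\xi_t$ on the segment $[G_t,G_{t+1}]$ with
\[
E_{t+1}-E_t=\tau_t\langle\nabla\cJ(\xi_t),h_t\rangle
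\le\tau_t\big(e_t-c\|\nabla\cJ(G_{t+1})\|\big)
\le\tau_t\big(e_t-c\sqrt{\lambda E_{t+1}}\big),
\]
where
\[
e_t=B\|\nabla\cJ(\xi_t)-\nabla\cJ(F_t)\|+c\|\nabla\cJ(G_{t+1})-\nabla\cJ(F_t)\| .
\]
By~\eqref{eq:close} and Step~2, $e_t\to0$.

Fix $\epsilon>0$ and set $d=\frac c2\sqrt{\lambda\epsilon}$. Choose $t_0$ with $e_t\le d$ for $t\ge t_0$. For such $t$, either $E_{t+1}\le\epsilon$ or $E_{t+1}\le E_t-d\tau_t$. By induction,
\[
E_t\le\max\Big\{\epsilon,\;E_{t_0}-d\sum_{k=t_0}^{t-1}\tau_k\Big\}\qquad(t\ge t_0).
\]
The sum diverges by (B2), so $E_t\le\epsilon$ for large $t$. Thus $E_t\to0$, whence $G_t\to f_\lambda$, and $F_t\to f_\lambda$ by~\eqref{eq:close}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:golden}}

\begin{proof}
The roots are $\theta\varphi$ and $-\theta/\varphi$. For $\theta<1/\varphi$, apply Theorem~\ref{thm:zero}. For $\theta=1/\varphi$, we have $\theta+\theta^2=1$ and $\theta^2<1$, so Theorem~\ref{thm:corrected} applies. For $\theta>1/\varphi$, we have $\theta+\theta^2>1$, and~\eqref{eq:limit} excludes a nonzero limit.
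\end{proof}

\subsection{Proof of Proposition~\ref{prop:needed}}

\begin{proof}
We use problem~\eqref{eq:example}, in which $0<f_\lambda<1$.

\textbf{(A1) in place of (B1).} Take $\beta=\gamma=1/4$, $\eta_t=1/(t+1)$, and $h_t=-\sign\cJ'(F_t)$. Theorem~\ref{thm:zero} gives $F_t\to0\ne f_\lambda$.

\textbf{(A2) in place of (B2).} Take $(\beta,\gamma)=(1,0)$, $h_t=-\sign\cJ'(F_t)$, and positive steps with $\sum_t\eta_t<f_\lambda$. Then $\sup_t|F_t|\le\sum_t\eta_t<f_\lambda$.

\textbf{(A4) in place of (B4).} Take $(\beta,\gamma)=(1,0)$, $\eta_t=1/(t+1)$, and $h_t=\sign(1-F_t)$. If $F_t\to f_\lambda<1$, then $h_t=1$ for all large $t$. This forces $F_t\to\infty$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\label{app:gen}

We use three standard inequalities. In the first two, $W_1,\dots,W_n$ are i.i.d.
\begin{itemize}
\item \emph{Bounded differences} \citep{McDiarmid1989}. If changing one argument changes $Z=Z(W_1,\dots,W_n)$ by at most $D$, then $Z\le\E Z+D\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
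\item \emph{Symmetrization} \citep[Lemma~26.2]{SSBD2014}. For a uniformly bounded class of functions $q$,
\[
\E\sup_q\Big(\E q(W_1)-\frac1n\sum_iq(W_i)\Big)\le2\,\E\sup_q\frac1n\sum_i\sigma_iq(W_i).
\]
\item \emph{Contraction} \citep[Lemma~26.9]{SSBD2014}. For bounded $V\subset\mathbb R^n$ and $L$-Lipschitz functions $\psi_i:\mathbb R\to\mathbb R$,
\[
\E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le L\,\E\sup_{v\in V}\sum_i\sigma_iv_i .
\]
\end{itemize}
The suprema below are measurable, since by continuity they can be taken over countable dense sets.

\begin{proof}
The risk $R$ is finite, convex, and $L\kappa$-Lipschitz. By Lemma~\ref{lem:growth}, $\bar{\cJ}=R+\lambda\|\cdot\|^2$ has a minimizer $\bar f$, which does not depend on the sample. Put $r=2\varepsilon_n/\lambda$ and
\[
Z=\sup_{\|g-\bar f\|\le r}\Big[(R-\Rn)(g)-(R-\Rn)(\bar f)\Big].
\]

\textbf{Step 1: Deviation on one ball.}
For $\|g-\bar f\|\le r$, the function $q_g(x,y)=\ell(g(x),y)-\ell(\bar f(x),y)$ satisfies $|q_g|\le L\kappa r$. Changing one observation therefore changes $Z$ by at most $2L\kappa r/n$. Symmetrization, followed by contraction with $\psi_i(u)=\ell(\bar f(x_i)+u,y_i)-\ell(\bar f(x_i),y_i)$, gives
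\[
\E Z\le\frac{2L}{n}\,\E\sup_{\|v\|\le r}\sum_i\sigma_iv(x_i)
=\frac{2Lr}{n}\,\E\Big\|\sum_i\sigma_iK(x_i,\cdot)\Big\|
\le\frac{2L\kappa r}{\sqrt n}.
\]
The last step holds because the norm has second moment $\sum_i\E K(x_i,x_i)\le n\kappa^2$. By bounded differences, $Z\le r\varepsilon_n$ with probability at least $1-\delta$. We work on this event.

\textbf{Step 2: Localization.}
Let $g$ lie on the segment $[\bar f,f_\lambda]$, with $\|g-\bar f\|\le r$. Since $\cJ$ is convex and minimized at $f_\lambda$, we have $\cJ(g)\le\cJ(\bar f)$. Using Lemma~\ref{lem:growth} and $\bar{\cJ}-\cJ=R-\Rn$, we get
\[
\lambda\|g-\bar f\|^2\le\bar{\cJ}(g)-\bar{\cJ}(\bar f)\le Z\le r\varepsilon_n=\tfrac12\lambda r^2 .
\]
So no point of the segment is at distance exactly $r$ from $\bar f$, and the whole segment lies in the ball. Taking $g=f_\lambda$ gives
\[
R(f_\lambda)\le\bar{\cJ}(f_\lambda)\le\bar{\cJ}(\bar f)+2\varepsilon_n^2/\lambda .
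\]
The final assertion follows from $\bar{\cJ}(\bar f)\le R(f^\ast_{\cH})+\lambda\|f^\ast_{\cH}\|^2$.
\end{proof}

\section{Auxiliary Lemmas}
\label{app:lemmas}

Both lemmas are classical.

\begin{lemma}[First-order recursions]
\label{lem:first}
In a real or complex Hilbert space, let $x_0=0$ and $x_{t+1}=ax_t+v_t$, where $a$ is a scalar and $v_t\to0$.
\begin{enumerate}
\item[(a)] If $|a|<1$, then $x_t\to0$.
\item[(b)] If $|a|>1$, then $x_{t+1}=a^t\sum_{k\ge0}a^{-k}v_k+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $\|x_t\|\le\sup_k\|v_k\|/(1-|a|)$, so $m=\limsup\|x_t\|$ is finite. The recursion gives $m\le|a|m$, so $m=0$.

(b) We have $x_{t+1}=\sum_{k\le t}a^{t-k}v_k$, and $\big\|\sum_{k>t}a^{t-k}v_k\big\|\le\sup_{k>t}\|v_k\|/(|a|-1)\to0$.
\end{proof}

\begin{lemma}[Quadratic growth]
\label{lem:growth}
Let $Q=Q_0+\lambda\|\cdot\|^2$, where $Q_0:\cH\to[0,\infty)$ is convex and continuous and $\lambda>0$. Then $Q$ has a unique minimizer $m$, and $Q(f)-Q(m)\ge\lambda\|f-m\|^2$ for all $f\in\cH$.
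\end{lemma}

\begin{proof}
For $0<s<1$, convexity of $Q_0$ and expansion of the squared norm give
\[
\inf Q\le Q\big(sf+(1-s)g\big)\le sQ(f)+(1-s)Q(g)-\lambda s(1-s)\|f-g\|^2 .
\]
With $s=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $m$ is a minimizer by continuity. Now take $g=m$, subtract $Q(m)$, divide by $s$, and let $s\to0$. This gives the inequality, which implies uniqueness.
\end{proof}

\end{document}
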